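# Pure Exploration Beyond Tracking: The Value of Steering the Post-Action Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with post-action context, each action produces a random context, and the context determines the mean of a Gaussian reward. We ask what the learner gains by *steering*, that is, by choosing actions in response to the contexts that have actually occurred. We show that under a fixed budget, steering changes the error exponent.

For every known context matrix, we determine the exact minimax exponent, over all adaptive algorithms, of two-armed best arm identification, of ranking $n$ arms, and of any other set of pairwise comparisons. It is the min–max value of a nonlinear game. Sampling rules that do not read the contexts attain only the max–min value, and the largest ratio of the two values is exactly $n$. For two arms, steering can help if and only if the means may range over more than two standard deviations. For unrestricted means, we also prove that the exponent is concave in the squared gap. As a result, a single algorithm is optimal for all gaps simultaneously.

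## 1 Introduction

In best arm identification (BAI), a learner samples the arms of a bandit to find the one with the largest mean. Shahverdikondori, Abouei, Rezaeimoghadam and Kiyavash [1] introduced a version in which an action $X$ generates an observed *post-action context* $Z$ with known probabilities, and $Z$ determines the mean of the reward $Y$. The information collected depends on how often each context occurs, and the learner controls these counts only indirectly.

Their G-tracking rule is designed to push the realized counts back towards a target. They also observe that their fixed-confidence guarantee survives if this correction is weakened, down to playing the target itself. This raises three questions. Does reacting to the realized contexts ever reduce the error? By how much? What is the best way to react?

We answer these questions in the fixed-budget setting. There, an unlucky sequence of contexts and an unlucky sequence of rewards both have exponentially small probability, so both affect the error exponent.

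**Motivating Example.** A platform compares $n$ advertisements. Each impression leads to a visit with probability $a$. After a visit, the mean reward depends on the advertisement, and otherwise it takes a common value. A fixed schedule may leave one advertisement with few visits, whereas a steering rule sees the shortfall and repairs it. Take $n=10$ and $a=0.01$, and require that all pairs differing by at least $0.1$ be ordered correctly. The optimal exponent is then about $0.0092$. No sampling rule that ignores the visits exceeds $0.00101$, even if its final decision uses them (Section 5).

**Comparison to closely related work.** The results of [1], and their extension to unknown context probabilities [2], concern fixed confidence. For classical bandits, Glynn and Juneja [3] computed the fixed-budget exponents of static designs. A static design is optimal for two Gaussian arms with known variances [4]. With three or more arms, adapting to rewards helps [5], and no algorithm matches the best static design at every instance [6]. Wu and Zhou [7] observed that random sample sizes can make an exponent stay bounded as the gap grows. In their case the learner introduces the randomness and can remove it. Here it cannot be removed, and the problem is to control it.

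Tao [8] compares static, response-adaptive and outcome-adaptive designs for estimating one Bernoulli mean under nonresponse. Under a symmetry assumption, he finds that adapting to outcomes has no minimax value. We reach an analogous conclusion for a different model and criterion. In active hypothesis testing, adaptivity does not improve the exponent for two simple hypotheses [9], but examples show that it can for composite ones [10]. Shimkin [11] studied extremal large deviations of sample means when a controller chooses among i.i.d. sources, and our context counts are such a process.

Several of our tools are standard. These are exponential tilting, affine tests between convex sets [12], and best responses to an online learner, as used in approachability [13] and in pure exploration [14].

**Contributions.** We find the exact minimax exponents with and without steering, and give an explicit optimal algorithm (Section 3). We prove that the optimal exponent is concave in the squared gap, which yields one algorithm that is optimal at every gap (Section 4). We give sharp bounds on the value of steering (Section 5).

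For BAI with three or more arms, our exponent is exact among sampling rules that do not read the rewards. Among all algorithms, we determine the exponent for finding a near-best arm only up to a factor of four.

## 2 Preliminaries and Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$, $\Sigma_n$ for the probability simplex in $\mathbb R^n$, and $e_j$ for a standard basis vector. Products and squares of vectors are taken coordinatewise.

**The model.** There are $n$ arms and $k$ contexts. The matrix $\mathcal A=[\mathcal A_1|\cdots|\mathcal A_n]$ has entries $\mathcal A_{j,i}=P(Z=j\mid X=i)$. In round $t\le T$, the learner pulls $X_t$ and observes $Z_t\sim\mathcal A_{X_t}$ and $Y_t=\mu_{Z_t}+\xi_t$, where the $\xi_t$ are independent standard Gaussians.

Let $N(t)$ be the vector of context counts after round $t$, and let $N=N(T)$. Let $\hat\mu$ be the final vector of empirical means, with $\hat\mu_j=0$ if $N_j=0$.

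**The comparison problem.** Fix a nonempty set $D$ of nonzero differences $\mathcal A_i-\mathcal A_l$. After $T$ rounds, the learner announces a sign for each $d\in D$. A *$\Delta$-error* occurs if some $d$ with $|d^\top\mu|\ge\Delta$ receives the wrong sign. Define
$$\mathrm{err}_T(\Delta)=\sup_\mu P_\mu(\Delta\text{-error}).$$
For $n=2$, this is BAI with gap at least $\Delta$. Taking all pairs gives ranking, and taking all pairs that contain a given arm gives comparison with a control. Every arm may be pulled, whether or not it appears in $D$.

A sampling rule is *context-blind* if $X_t$ depends only on past actions, past rewards and an independent seed. It is *reward-blind* if $X_t$ depends only on past actions, past contexts and the seed. In both cases, the final decision may use all the data.

**Summary of Assumptions.** The matrix $\mathcal A$ is known, and $\mu\in[-r,r]^k$ for a known $r\in(0,\infty]$. The case $r=\infty$, meaning $\mu\in\mathbb R^k$, is the separator model of [1]. We allow zeros in $\mathcal A$, so their non-separator model is also covered: treat the pair $(X,Z)$ as the context. We assume $0<\Delta\le r\|d\|_1$ for all $d\in D$, since other differences cannot cause a $\Delta$-error.

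### 2.1 Two Exponents

For $d\in D$, define the nonempty compact polytope
$$U_d(\Delta)=\{v\in[-r,r]^k:\ d^\top v=\Delta,\ \ d_jv_j\ge0\text{ for all }j,\ \ v_j=0\text{ whenever }d_j=0\}.$$
Let
$$\Theta(\Delta)=\operatorname{conv}\{v^2/2:\ v\in U_d(\Delta),\ d\in D\},\qquad b=b(\Delta)=\max_{\theta\in\Theta(\Delta)}\|\theta\|_\infty .$$
The number $v_j^2/2$ is the Chernoff information between the instances $v$ and $-v$ carried by one reward in context $j$. Since the context is random, the value of pulling arm $i$ is measured by
$$h_i(\theta)=-\ln\sum_{j}\mathcal A_{j,i}\,e^{-\theta_j},\qquad H(\theta)=\max_i h_i(\theta).$$
On $\mathbb R^k_+$, each $h_i$ is concave and nondecreasing, and $0\le h_i(\theta)\le\mathcal A_i^\top\theta$. The two exponents are
$$\Gamma(\Delta)=\min_{\theta\in\Theta(\Delta)}\ \max_{i\in[n]}h_i(\theta),\qquad 
\Gamma^\circ(\Delta)=\max_{w\in\Sigma_n}\ \min_{\theta\in\Theta(\Delta)}\sum_i w_ih_i(\theta).\tag{1}$$
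The payoff is concave in the variable being minimized, so the minimax theorem does not apply and the two values can differ.

## 3 Known Tolerance

This section treats a fixed $\Delta$. The proofs are in Appendix A.

### 3.1 Lower Bound

**Theorem 3.1 (Lower Bound).** *Every algorithm satisfies*
$$\mathrm{err}_T(\Delta)\ge\tfrac12\exp\big(-T\,\Gamma(\Delta)-\sqrt{2bT}\big).$$
*If its sampling rule is context-blind, the same bound holds with $\Gamma^\circ$ in place of $\Gamma$.*

### 3.2 Learning Algorithm

For $M\in\mathbb R_+^k$, define
$$F_d(M)=\min_{v\in U_d(\Delta)}\tfrac12\sum_jM_jv_j^2,\qquad F(M)=\min_{d\in D}F_d(M)=\min_{\theta\in\Theta(\Delta)}M^\top\theta.\tag{2}$$
Each $F_d$ is the value of a convex quadratic program. When $r=\infty$ and $M$ is positive on the support of $d$, the minimizer is $v_j\propto d_j/M_j$ on that support. In this case $F_d(M)=\Delta^2/(2\sum_{j:d_j\neq0}d_j^2/M_j)$. When $r=\infty$ and $M$ vanishes somewhere on that support, $F_d(M)=0$.

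**Decision Rule.** For each $d$, choose a minimizer $\hat v$ for $F_d(N)$ as a function of $N$. Announce the sign of $\sum_t\hat v_{Z_t}Y_t$, breaking ties arbitrarily. When $r=\infty$ and all contexts have been seen, this is the sign of $d^\top\hat\mu$.

**Lemma 3.2.** *Under any reward-blind sampling rule, $\mathrm{err}_T(\Delta)\le|D|\,\mathbb E\,e^{-F(N)}$. If $r=\infty$, then for every $\mu$ we also have*
$$P_\mu\big(\exists d\in D:\ |d^\top(\hat\mu-\mu)|\ge\Delta\big)\le2|D|\,\mathbb E\,e^{-F(N)}.$$

**Sampling Rule.** The rule finds the pairs of instances that the current counts distinguish least well. It then pulls the arm whose value $h_i$ against them is largest. It uses no target frequency and never evaluates $\Gamma$.

> **Algorithm 1: Context Steering**
>
> **Input:** $\mathcal A$, $D$, $r$, $\Delta$, $T$. Set $\eta=b^{-1}\sqrt{8\ln|D|/T}$.
>
> For $t=1,\dots,T$:
> 1. For each $d\in D$, let $v^{d,t}$ be the minimizer for $F_d(N(t-1)+\mathbf 1)$.
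> 2. Form probabilities $\pi_{d,t}\propto\exp\big(-\eta\sum_{s<t}(v^{d,s}_{Z_s})^2/2\big)$ and set $\theta_t=\sum_d\pi_{d,t}\,(v^{d,t})^2/2$.
> 3. Pull $X_t\in\arg\max_i h_i(\theta_t)$.
>
> **Output:** the signs given by the decision rule.

Put $R_T=kb\,(1+\ln(T+1))+b\sqrt{(T/2)\ln|D|}$.

**Theorem 3.3 (Upper Bound).** *Algorithm 1 satisfies*
$$\mathrm{err}_T(\Delta)\le|D|\exp\big(-T\,\Gamma(\Delta)+R_T\big).$$
*There is also a deterministic schedule with $\mathrm{err}_T(\Delta)\le|D|(T+1)^k\exp(-T\,\Gamma^\circ(\Delta)+nb)$.*

Thus the minimax error is $\exp(-T\Gamma+O(\sqrt T))$ in general, and $\exp(-T\Gamma^\circ+O(\sqrt T))$ under context-blind sampling. In neither class does it improve the exponent to read the rewards while sampling. Here and below, implied constants may depend on everything except $T$ and $\mu$.

## 4 Unknown Gap

In this section $r=\infty$. The proofs are in Appendix B.

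### 4.1 One Algorithm for All Gaps

The arm chosen by Algorithm 1 depends on $\Delta$, because $h_i$ is nonlinear. One might therefore expect a conflict between small and large gaps. Since $\Theta(\Delta)=\Delta^2\Theta(1)$, we can write
$$\Gamma(\Delta)=\gamma(\Delta^2),\qquad \gamma(c)=\min_{\theta\in\Theta(1)}H(c\theta).$$
For a fixed reward-blind rule, $c\mapsto-\ln\mathbb E\,e^{-cF(N)}$ is concave. So the bound of Lemma 3.2 can be optimal at all gaps only if $\gamma$ is concave. This is not evident from the definition, since $H$ is a maximum of concave functions.

**Theorem 4.1 (Concavity).** *For every $\mathcal A$ and $D$, the function $\gamma$ is concave on $[0,\infty)$.*

Concavity allows the scale to be learned by gradient descent. Let $\gamma'$ denote the right derivative. The function $\gamma$ depends only on $\mathcal A$ and $D$, and we treat it as precomputed. In the rest of this section, $b$, $F$ and $R_T$ refer to $\Delta=1$.

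> **Algorithm 2: Gap-Free Context Steering**
>
> Set $c_1=0$. Run Algorithm 1 with $\Delta=1$, replacing step 3 by the following step.
>
> Pull $X_t\in\arg\max_ih_i(c_t\theta_t)$ and set
> $$c_{t+1}=\max\Big\{0,\ c_t+\frac{\gamma'(c_t)-\theta_{t,Z_t}}{b^2\sqrt T}\Big\}.$$
> **Output:** the signs of $d^\top\hat\mu$ for $d\in D$.

**Theorem 4.2 (Simultaneous Optimality).** *For every $\Delta>0$, Algorithm 2 satisfies*
$$\mathrm{err}_T(\Delta)\le2|D|\exp\Big(-T\,\Gamma(\Delta)+\Delta^2R_T+\tfrac12(1+b^2\Delta^4)\sqrt T\Big).$$

By Theorem 3.1, no algorithm has a better exponent at any $\Delta$, even if it is told $\Delta$. This optimality is for the worst case over $\mu$ at each tolerance, which differs from the instance-by-instance criterion of [6].

### 4.2 Best Arm Identification with Many Arms

For two arms, Theorems 3.1 and 4.2 settle BAI. For more arms, let Algorithm 2 recommend an arm maximizing $\mathcal A_i^\top\hat\mu$.

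**Theorem 4.3.**

*(a) Suppose the columns of $\mathcal A$ are distinct vertices of their convex hull, and let $D$ consist of the differences along its edges. Consider the largest probability of misidentification over instances whose best arm leads all others by at least $\Delta$. For every $\Delta$, Algorithm 2 makes it at most $e^{-T\Gamma(\Delta)+O(\sqrt T)}$. For every algorithm with reward-blind sampling, it is at least $e^{-T\Gamma(\Delta)-O(\sqrt T)}$.*

*(b) Let $D$ consist of all nonzero differences. Consider the largest probability, over all instances, of recommending an arm with sub-optimality gap at least $\Delta$. For every $\Delta$, Algorithm 2 makes it at most $e^{-T\Gamma(\Delta)+O(\sqrt T)}$. For every algorithm it is at least $e^{-T\Gamma(2\Delta)-O(\sqrt T)}$, and $\Gamma(2\Delta)\le4\Gamma(\Delta)$. Under context-blind sampling it is at least $e^{-T\Gamma^\circ(2\Delta)-O(\sqrt T)}$.*

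## 5 Sub-Optimality of Not Steering

As the required error tends to zero, $\Gamma/\Gamma^\circ$ is the factor by which context-blind sampling increases the budget. Define
$$\kappa(r)=\frac{r^2/2}{1-e^{-r^2/2}},\qquad\kappa(\infty)=\infty .$$
The proofs for this section are in Appendix C.

### 5.1 Separator Context

**Theorem 5.1 (Value of Steering).**

*(a) We always have $1\le\Gamma/\Gamma^\circ\le\min\{n,\kappa(r)\}$.*

*(b) Both upper bounds are sharp. For $r=\infty$ and any fixed $n\ge2$ and $\Delta>0$, the supremum of the ratio is $n$. For fixed $r<\infty$, its supremum over all problems is $\kappa(r)$.*

*(c) If $|D|=1$ and $r\le1$, then $\Gamma=\Gamma^\circ$. For every $r>1$, there is a problem with two arms and three contexts in which $\Gamma>\Gamma^\circ$.*

All the sharpness claims come from the motivating example. Index the contexts by $0,\dots,n$, let $\mathcal A_i=(1-a)e_0+ae_i$ with $0<a<1$, and compare all pairs. With $\lambda=\Delta/(2a)$ and $\chi(x)=-\ln(1-a+ae^{-x})$, we obtain
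$$\Gamma=\chi\Big(\frac{\lambda^2}{n}\Big),\qquad
\Gamma^\circ=\frac1n\min_{\substack{\alpha+\alpha'=2\lambda\\ 0\le\alpha,\alpha'\le r}}\Big[\chi\Big(\frac{\alpha^2}2\Big)+\chi\Big(\frac{\alpha'^2}2\Big)\Big].\tag{3}$$
For $r=\infty$, we have $\Gamma^\circ\le\chi(\infty)/n$ at every tolerance. So by Theorem 4.3(b), the factor $n$ is also approached when the goal is to find a near-best arm.

For fixed $\mathcal A$, the proof of (a) shows that the gain disappears as $\Delta\to0$. For two arms and $r=\infty$, it also shows that $\Gamma\le1/T_S^*$, with ratio tending to one as $\Delta\to0$. Here $T_S^*$ is the characteristic time of [1].

### 5.2 Non-Separator Context

In the non-separator model, the fixed-confidence characteristic time depends only on the gaps [1]. The fixed-budget exponent also depends on the context probabilities, and steering helps for every positive context matrix.

**Proposition 5.2.** *Consider a non-separator model with $r=\infty$, at least two arms and two contexts, and positive context probabilities. Compare all pairs, and let $\beta_i=-\ln\big(1-\min_jP(Z=j\mid X=i)\big)$. As $\Delta\to\infty$,*
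$$\Gamma(\Delta)\to\min_i\beta_i,\qquad\Gamma^\circ(\Delta)\to\Big(\sum_i1/\beta_i\Big)^{-1}<\min_i\beta_i .$$

Hence, even with two arms, Algorithm 2 dominates every static design. Its exponent is at least as large at every gap and strictly larger at all large gaps. This contrasts with the classical two-armed Gaussian problem [4].

### 5.3 Comparison with G-tracking

G-tracking extends the line from $N(t)/t$ through its target to the boundary of the convex hull of the columns. If $n<k$, then for almost every $\mathcal A$ the affine hull of the columns contains no rational point. Indeed, each fixed point lies in it only for a null set of matrices. The line then meets the convex hull only at the target, so G-tracking makes no correction.

For two arms the target does not depend on $\mu$. So for almost every two-armed problem with $k\ge3$, G-tracking samples i.i.d. after its initialization. The gains above therefore call for a different rule.

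## 6 Conclusion

With a fixed budget, the value of reacting to post-action contexts is exactly the duality gap in (1). A rule that never reads the rewards obtains all of this value, and for unrestricted means it need not know the gap. Two questions remain. One is the exact exponent of fully adaptive BAI with three or more arms. The other is whether simultaneous optimality can be reached without solving the nonconvex program that defines $\gamma$.

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. We use two standard regret bounds, both valid for every sequence of losses.

* **Exponential weights** [15, Theorem 2.2]. Take $|D|$ experts, losses in $[0,b]$, and the rate $\eta$ of Algorithm 1. The cumulative weighted-average loss exceeds that of the best expert by at most $b\sqrt{(T/2)\ln|D|}$.
* **Projected gradient descent** [16]. Take convex losses $f_t$ on $[0,\infty)$, initial point $c_1=0$ and step size $\zeta$. If the subgradients used have absolute value at most $b$, then $\sum_tf_t(c_t)-\sum_tf_t(c)\le c^2/(2\zeta)+\zeta b^2T/2$ for all $c\ge0$.

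## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

Let $P_0$ be the law of the whole interaction when $\mu=0$. For $v\in U_d(\Delta)$, put $S_v=\sum_tv_{Z_t}Y_t$. For any algorithm,
$$\frac{dP_{\pm v}}{dP_0}=\exp\big(\pm S_v-N^\top v^2/2\big).$$
Every output is a $\Delta$-error under at least one of $v$ and $-v$. Adding the two error probabilities gives
$$2\,\mathrm{err}_T(\Delta)\ge\mathbb E_0\exp\big(-N^\top v^2/2-|S_v|\big).\tag{4}$$
Write any $\theta\in\Theta(\Delta)$ as a finite convex combination $\sum_m\pi_mv_m^2/2$ of such vectors. Averaging (4) and using the convexity of the exponential, we get
$$2\,\mathrm{err}_T(\Delta)\ge\mathbb E_0\exp\Big(-N^\top\theta-\sum_m\pi_m|S_{v_m}|\Big).$$

Let $Q$ be the law of the same algorithm when $\mu=0$ and the contexts are drawn from the tilted probabilities $\mathcal A_{j,i}e^{h_i(\theta)-\theta_j}$. Then
$$\frac{dQ}{dP_0}=\exp\Big(\sum_th_{X_t}(\theta)-N^\top\theta\Big).$$
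Under $Q$, each $S_{v_m}$ is a sum of martingale differences with variances at most $2b$. Hence $\mathbb E_Q|S_{v_m}|\le\sqrt{2bT}$. Changing measure and applying Jensen's inequality gives
$$2\,\mathrm{err}_T(\Delta)\ge\exp\Big(-\mathbb E_Q\sum_th_{X_t}(\theta)-\sqrt{2bT}\Big).\tag{5}$$
Choosing $\theta$ to minimize $H$ proves the first claim.

Now suppose the sampling rule is context-blind. When $\mu=0$, the rewards are the noises $\xi_t$, so the law of the action sequence is the same under $P_0$ and under every $Q$. Let $w_i$ be the expected fraction of pulls of arm $i$ under this law. The expectation in (5) equals $T\sum_iw_ih_i(\theta)$. For a suitable $\theta$, this is at most $T\Gamma^\circ(\Delta)$. ∎

### A.2 Proof of Lemma 3.2

Condition on all actions and contexts. Because the rule is reward-blind, the noises remain independent standard Gaussians, and the law of $N$ does not depend on $\mu$.

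Fix $d$ and let $V=\{v\in[-r,r]^k:d^\top v\ge\Delta\}$. Given $v\in V$, set to zero every coordinate with $d_jv_j\le0$, and then scale the vector down until $d^\top v=\Delta$. The result lies in $U_d(\Delta)$, and no $|v_j|$ has increased. So $\hat v$ minimizes $\sum_jN_jv_j^2$ over the convex set $V$.

If $d^\top\mu\ge\Delta$, then $\mu\in V$, and first-order optimality gives
$$\sum_jN_j\hat v_j\mu_j\ge\sum_jN_j\hat v_j^2=2F_d(N).$$
The statistic $\sum_t\hat v_{Z_t}Y_t$ is therefore Gaussian with mean at least $2F_d(N)$ and variance $2F_d(N)$. It is nonpositive with probability at most $e^{-F_d(N)}$. The case $d^\top\mu\le-\Delta$ is symmetric. A union bound over $D$ proves the first claim.

Now let $r=\infty$. If $F_d(N)>0$, then $d^\top(\hat\mu-\mu)$ is a centered Gaussian with variance $\Delta^2/(2F_d(N))$. Its absolute value reaches $\Delta$ with probability at most $2e^{-F_d(N)}$. This bound is trivial if $F_d(N)=0$. A union bound finishes the proof. ∎

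### A.3 Proof of Theorem 3.3

**Lemma A.1.** *For every sequence of contexts, $\sum_{t\le T}\theta_{t,Z_t}\le F(N)+R_T$.*

*Proof.* Fix $d$ and a positive vector $M$, and let $v$ be the minimizer for $F_d(M)$. By first-order optimality, every $u\in U_d(\Delta)$ satisfies
$$\tfrac12\sum_lM_lu_l^2\ge F_d(M)+\tfrac12\sum_lM_l(u_l-v_l)^2.$$
Also $M_j(u_j-v_j)^2+u_j^2\ge\frac{M_j}{M_j+1}v_j^2$. Together with $v_j^2/2\le b$, these give
$$F_d(M+e_j)\ge F_d(M)+\frac{v_j^2}{2}-\frac{b}{M_j+1}.$$
Apply this with $M=N(t-1)+\mathbf 1$ and $j=Z_t$, and sum over $t$:
$$\sum_t\tfrac12(v^{d,t}_{Z_t})^2\le F_d(N+\mathbf 1)+kb\ln(T+1)\le F_d(N)+kb\,(1+\ln(T+1)).$$
The left side is the cumulative loss of expert $d$, and $\theta_{t,Z_t}$ is the weighted-average loss in round $t$. The bound for exponential weights completes the proof. ∎

The vector $\theta_t$ lies in $\Theta(\Delta)$ and is determined before round $t$. By the choice of $X_t$,
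$$\mathbb E\big[e^{-\theta_{t,Z_t}}\mid\text{past}\big]=e^{-H(\theta_t)}\le e^{-\Gamma(\Delta)}.$$
Iterating this bound and using Lemma A.1 gives $\mathbb E\,e^{-F(N)}\le e^{-T\Gamma(\Delta)+R_T}$. Lemma 3.2 proves the first claim.

For the second claim, let $w$ attain $\Gamma^\circ(\Delta)$, and fix a schedule that pulls arm $i$ exactly $T_i\ge\lfloor Tw_i\rfloor$ times. For each possible value $M$ of $N$, let $\theta_M\in\Theta(\Delta)$ attain $F(M)$. Since $0\le h_i(\theta_M)\le b$,
$$P(N=M)\,e^{-F(M)}\le\mathbb E\,e^{-N^\top\theta_M}=e^{-\sum_iT_ih_i(\theta_M)}\le e^{-T\Gamma^\circ(\Delta)+nb}.$$
Sum over the at most $(T+1)^k$ values of $M$ and apply Lemma 3.2. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

The function $H$ is nondecreasing and $1$-Lipschitz in the supremum norm. Thus $\gamma$ is nondecreasing and $b(1)$-Lipschitz, with $\gamma(0)=0$. We will prove the following claim.

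> For every $c>0$ there is a smooth function $\bar\gamma\ge\gamma$, defined near $c$, with $\bar\gamma(c)=\gamma(c)$ and $\bar\gamma''(c)\le0$.

The claim implies concavity. Otherwise $\gamma$ falls below one of its chords $\ell$ somewhere in an interval $[c_-,c_+]$. For small $\varepsilon>0$, the function $\gamma(y)-\ell(y)+\varepsilon(y-c_-)(c_+-y)$ then has an interior minimizer $c$. Replacing $\gamma$ by $\bar\gamma$ preserves a local minimum at $c$. This forces $\bar\gamma''(c)\ge2\varepsilon$, a contradiction.

Fix $c=\Delta^2>0$. Let $\theta=\sum_m\pi_mv_m^2/2$ minimize $H$ on $\Theta(\Delta)$, where $\pi_m>0$ and $v_m\in U_{d_m}(\Delta)$. Let $J$ be the support of $\theta$.

**Step 1: Rescaling the coordinates.** Define
$$\omega_j=\Delta^{-1}\sum_m\pi_md_{m,j}v_{m,j}.$$
This is a probability vector with support $J$. For $u\in(0,\infty)^k$, the vector $uv_m$ lies in $U_{d_m}(\Delta_m)$, where $\Delta_m=d_m^\top(uv_m)>0$. Since $\Theta(1)$ is convex,
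$$u^2\theta\in\Big(\sum_m\pi_m\Delta_m^2\Big)\Theta(1).$$
Moreover, $\sum_m\pi_m\Delta_m^2\ge(\sum_m\pi_m\Delta_m)^2=c\,(\omega^\top u)^2$. As $\gamma$ is nondecreasing,
$$\gamma\big(c\,(\omega^\top u)^2\big)\le H(u^2\theta),\qquad\text{with equality at }u=\mathbf 1.\tag{6}$$

**Step 2: The optimality condition.** Put $x_j=1-e^{-\theta_j}$ and $\tau=\max_i\mathcal A_i^\top x$. Every context in $J$ has positive probability under some arm, so $0<\tau<1$. We have
$$1-e^{-H(u^2\theta)}=\max_i\psi_i(u),\qquad\psi_i(u)=\sum_j\mathcal A_{j,i}\big(1-e^{-u_j^2\theta_j}\big).$$

By (6), $u=\mathbf 1$ is a local minimizer of this maximum on the hyperplane $\omega^\top u=1$. Call $i$ active if $\psi_i(\mathbf 1)=\tau$. No direction within the hyperplane has negative derivative for all active $\psi_i$. By the separating hyperplane theorem, some convex combination of their gradients is therefore a multiple of $\omega$.

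Let $q$ be the same convex combination of the active columns. Then $q^\top x=\tau$, and the vector $(q_j\theta_je^{-\theta_j})_j$ is a multiple of $\omega$. It is nonzero because $\tau>0$.

Define the probability vector $p_j=q_je^{-\theta_j}/(1-\tau)$, and write $\mathbb E_p$ for averages over $j\sim p$. Put $\rho_j=e^{\theta_j}-1$, $\bar\rho=\mathbb E_p\rho$ and $\bar\theta=\mathbb E_p\theta>0$. The facts above give
$$\omega_j=\frac{p_j\theta_j}{\bar\theta},\qquad\bar\rho=\frac{\tau}{1-\tau}.\tag{7}$$

**Step 3: A curve along which the maximum is smooth.** For $s$ near $1$, let
$$u_j(s)=\sqrt{-\ln(1-sx_j)/\theta_j}\quad(j\in J),\qquad u_j(s)=1\quad(j\notin J).$$
Then $\psi_i(u(s))=s\,\psi_i(\mathbf 1)$ for every arm. Hence
$$G(s):=H\big(u(s)^2\theta\big)=-\ln(1-s\tau).$$
Let $C(s)=(\omega^\top u(s))^2$. At $s=1$ and for $j\in J$,
$$u_j'=\frac{\rho_j}{2\theta_j},\qquad u_j''=\frac{\rho_j^2}{2\theta_j}-\frac{\rho_j^2}{4\theta_j^2}.$$
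Set $\rho_j^2/\theta_j=0$ outside $J$. By (7), at $s=1$ we have
$$G'=\bar\rho,\qquad G''=\bar\rho^2,\qquad C'=\frac{\bar\rho}{\bar\theta},\qquad C''=\frac{\bar\rho^2}{2\bar\theta^2}+\frac{\mathbb E_p[\rho^2]}{\bar\theta}-\frac{\mathbb E_p[\rho^2/\theta]}{2\bar\theta}.$$

Since $C(1)=1$ and $C'(1)>0$, the function $\bar\gamma(y)=G(C^{-1}(y/c))$ is defined and smooth near $c$. By (6), it lies above $\gamma$ and agrees with it at $c$. Its second derivative at $c$ has the sign of
$$G''C'-G'C''=\frac{\bar\rho}{\bar\theta}\Big(\frac K2-\operatorname{Var}_p\rho\Big),\qquad K=\mathbb E_p\Big[\frac{\rho^2}{\theta}\Big]-\frac{\bar\rho^2}{\bar\theta}.\tag{8}$$

**Step 4: A variance inequality.** For $y\ge0$, let $\phi(y)=\int_0^1(1+y)^z\,dz$, which equals $y/\ln(1+y)$ when $y>0$. This function is increasing and concave, with $\phi(0)=1$ and $\phi'(0)=1/2$. Since $\rho_j=\theta_j\phi(\rho_j)$,
$$K=\min_{\alpha\in\mathbb R}\mathbb E_p\big[\theta\,(\phi(\rho)-\alpha)^2\big]\le\mathbb E_p\big[\theta\,(\phi(\rho)-\phi(\bar\rho))^2\big].$$
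Take $j\in J$ with $\rho_j\neq\bar\rho$. By concavity, the slope of $\phi$ between $\rho_j$ and $\bar\rho$ is at most its slope between $\rho_j$ and $0$. The latter is
$$\frac{\phi(\rho_j)-1}{\rho_j}\le\min\Big\{\frac12,\frac1{\theta_j}\Big\}.$$
Both slopes are nonnegative. Thus $\theta_j(\phi(\rho_j)-\phi(\bar\rho))^2\le\frac12(\rho_j-\bar\rho)^2$, and this inequality is trivial for all other $j$. It follows that $K\le\frac12\operatorname{Var}_p\rho$. So (8) is nonpositive, which proves the claim. ∎

### B.2 Proof of Theorem 4.2

Let $f_t(c)=c\,\theta_{t,Z_t}-\gamma(c)$. By Theorem 4.1, $f_t$ is convex. Its subgradient $\theta_{t,Z_t}-\gamma'(c)$ lies in $[-b,b]$, because both terms lie in $[0,b]$. The update of $c_t$ is projected gradient descent with step size $1/(b^2\sqrt T)$. Combining its regret bound with Lemma A.1, for every $c\ge0$ and every context sequence,
$$\sum_tf_t(c_t)\le cF(N)+cR_T-T\gamma(c)+\tfrac12(1+b^2c^2)\sqrt T .$$
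Both $c_t$ and $\theta_t\in\Theta(1)$ are determined before round $t$, so
$$\mathbb E\big[e^{-f_t(c_t)}\mid\text{past}\big]=e^{\gamma(c_t)-H(c_t\theta_t)}\le1.$$
Hence $\mathbb E\exp(-\sum_tf_t(c_t))\le1$, and therefore
$$\mathbb E\,e^{-cF(N)}\le\exp\Big(-T\gamma(c)+cR_T+\tfrac12(1+b^2c^2)\sqrt T\Big).\tag{9}$$
A $\Delta$-error requires $|d^\top(\hat\mu-\mu)|\ge\Delta$ for some $d\in D$. At tolerance $\Delta$, the function in (2) is $\Delta^2F$. The second part of Lemma 3.2 and (9) with $c=\Delta^2$ prove the theorem. ∎

### B.3 Proof of Theorem 4.3

**Upper bounds.** By the preceding proof, it suffices to show that a failure implies $|d^\top(\hat\mu-\mu)|\ge\Delta$ for some $d\in D$. In (b), take the difference between a best arm and the recommended arm.

In (a), let $i^*$ be the best arm. After a failure, $\mathcal A_{i^*}$ is not the unique maximizer of $y\mapsto y^\top\hat\mu$ on the polytope. The edges at a vertex generate its tangent cone. So some neighboring vertex $\mathcal A_l$ satisfies $(\mathcal A_{i^*}-\mathcal A_l)^\top\hat\mu\le0$, whereas $(\mathcal A_{i^*}-\mathcal A_l)^\top\mu\ge\Delta$.

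**Lower bound in (a).** Let $d=\mathcal A_i-\mathcal A_l$ be an edge difference and let $v\in U_d(\Delta)$. Choose $\nu$ with $\mathcal A_i^\top\nu=\mathcal A_l^\top\nu>\mathcal A_s^\top\nu$ for all other arms $s$. After multiplying $\nu$ by a large constant, arm $i$ leads by at least $\Delta$ under $\nu+v$, and arm $l$ leads by at least $\Delta$ under $\nu-v$. Twice the worst-case failure probability is then at least
$$\mathbb E_\nu\exp\Big(-N^\top v^2/2-\Big|\sum_tv_{Z_t}\xi_t\Big|\Big).$$
For a reward-blind rule, the joint law of the contexts and noises does not depend on $\nu$. So this expression equals the right side of (4), and the rest of Appendix A.1 applies unchanged.

**Lower bounds in (b).** Let $d=\mathcal A_i-\mathcal A_l$ and $v\in U_d(2\Delta)$. For any arm $s$,
$$(\mathcal A_i-\mathcal A_s)^\top v+(\mathcal A_l-\mathcal A_s)^\top(-v)=2\Delta .$$
So $s$ has gap at least $\Delta$ under $v$ or under $-v$. Thus (4) holds for the worst-case failure probability and every $v\in U_d(2\Delta)$. Appendix A.1 now gives both lower bounds. Finally, concavity and $\gamma(0)=0$ give $\gamma(4c)\le4\gamma(c)$. ∎

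## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

**Part (a).** Every $\theta\in\Theta(\Delta)$ is positive at a context that some arm can generate, so $\Gamma>0$ by compactness. Weak duality gives $\Gamma^\circ\le\Gamma$. Taking $w$ uniform and using $h_i\ge0$ gives $\Gamma^\circ\ge\Gamma/n$.

For $\theta\in[0,b]^k$,
$$\mathcal A_i^\top\theta\ \ge\ h_i(\theta)\ \ge\ \sum_j\mathcal A_{j,i}(1-e^{-\theta_j})\ \ge\ \frac{1-e^{-b}}b\,\mathcal A_i^\top\theta .$$
By the bilinear minimax theorem,
$$\Lambda:=\max_w\min_\theta(\mathcal Aw)^\top\theta=\min_\theta\max_i\mathcal A_i^\top\theta .$$
Hence
$$\Gamma\le\Lambda\le\frac b{1-e^{-b}}\,\Gamma^\circ.$$
The factor on the right increases with $b$, and $b\le r^2/2$. This proves (a).

The remarks at the end of Section 5.1 follow from this display. Indeed, $b(\Delta)\to0$ as $\Delta\to0$. For two arms and $r=\infty$, $\Lambda=\max_wF(\mathcal Aw)$ is the expression for $1/T_S^*$ in [1].

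**Equation (3).** In this example, every $\theta\in\Theta(\Delta)$ has $\theta_0=0$, so $h_i(\theta)=\chi(\theta_i)$. The generators of $\Theta(\Delta)$ are
$$(\alpha^2e_i+\alpha'^2e_l)/2,\qquad i\ne l,\quad\alpha+\alpha'=2\lambda,\quad0\le\alpha,\alpha'\le r.$$
Each has coordinate sum at least $\lambda^2$, so $H\ge\chi(\lambda^2/n)$ on $\Theta(\Delta)$. Averaging the generators with $\alpha=\alpha'=\lambda$ over all pairs gives equality.

The objective defining $\Gamma^\circ$ is concave and symmetric in $w$, so uniform weights are optimal. The inner function is concave in $\theta$, so its minimum is attained at a generator. This proves (3).

**Part (b).** As $a\to0$, we have $\chi(x)/a\to1-e^{-x}$ uniformly on $[0,\infty]$.

First let $r=\infty$ and fix $\Delta$. As $a\to0$ we have $\lambda\to\infty$, and so
$$\frac{\Gamma}{\Gamma^\circ}\ge\frac{n\,\chi(\lambda^2/n)}{\chi(\infty)}\to n.$$

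Next let $r<\infty$ and take $\Delta=2ar$, which forces $\alpha=\alpha'=r$. As $a\to0$,
$$\frac\Gamma{\Gamma^\circ}\to\frac{n\,(1-e^{-r^2/n})}{2\,(1-e^{-r^2/2})}.$$
This limit tends to $\kappa(r)$ as $n\to\infty$.

**Part (c).** Let $D=\{d\}$ and $r\le1$. The function $y\mapsto e^{-y^2/2}$ is concave on $[-1,1]$. Therefore $v\mapsto h_i(v^2/2)$ is convex on $U_d(\Delta)$. The inner minimum in $\Gamma^\circ$ is attained at a generator, so the minimax theorem in the variables $(w,v)$ gives
$$\Gamma^\circ=\max_w\min_{v\in U_d(\Delta)}\sum_iw_ih_i(v^2/2)=\min_{v\in U_d(\Delta)}H(v^2/2)\ge\Gamma .$$

For $r>1$, use (3) with $n=2$. Fix $\lambda$ and $\varepsilon>0$ with $1<\lambda-\varepsilon<\lambda+\varepsilon<r$, and set $\Delta=2a\lambda$. The function $f(y)=1-e^{-y^2/2}$ is strictly concave on $(1,\infty)$. Hence
$$\limsup_{a\to0}\frac{\Gamma^\circ}a\le\frac{f(\lambda-\varepsilon)+f(\lambda+\varepsilon)}2<f(\lambda)=\lim_{a\to0}\frac\Gamma a .$$
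So $\Gamma>\Gamma^\circ$ for all small $a$. ∎

### C.2 Proof of Proposition 5.2

The coordinates are now action–context pairs, and $h_i$ depends only on the coordinates of arm $i$. Each coordinate lies in the support of some $d\in D$. So $\Theta(\Delta)$ contains a vector supported on the rarest context of arm $i$. For this vector, $h_i\le\beta_i$ and $h_l=0$ for all $l\ne i$. Thus, for every $w$,
$$\Gamma\le\min_i\beta_i,\qquad\min_\theta\sum_iw_ih_i(\theta)\le\min_iw_i\beta_i.$$

Conversely, $\Theta(1)$ is compact and does not contain $0$. So there is $\varepsilon>0$ such that every $\theta\in\Theta(\Delta)$ has a coordinate of size at least $\varepsilon\Delta^2$. If this coordinate belongs to arm $i$, then $h_i(\theta)\ge\beta_i-o(1)$ as $\Delta\to\infty$, uniformly in $\theta$. Both displayed bounds are therefore asymptotically tight, the second uniformly in $w$. Finally,
$$\max_{w\in\Sigma_n}\min_iw_i\beta_i=\Big(\sum_i1/\beta_i\Big)^{-1}.\qquad∎$$
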